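# Lower Bounds for Learning Multiple Secrets of Varying Length under Edit Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

In Generalized Mastermind, a hidden set $H$ has to be learned from an oracle that answers each query with a nearest element of $H$. Prabhu and Woodruff showed that $n$ points of $\{0,1\}^d$ can be learned with $\exp(\widetilde O(\sqrt{d\log n}))$ queries under Hamming distance, and they proposed studying the problem under edit distance. We show that edit distance is far harder when the secrets are binary strings of length at most $d$ whose lengths may differ.

If the queries are also binary strings of length at most $d$, then learning $\widetilde O(d^3)$ secrets takes $\exp(d/\mathrm{polylog}\,d)$ queries. Exhaustive search is therefore optimal up to a polylogarithmic factor in the exponent. If the queries are binary strings of any length, then $\exp(d^{\Omega(1/\log\log d)})$ queries are still needed. Both bounds hold for randomized algorithms with unlimited adaptivity. In contrast, $O(nd)$ queries suffice if the queries may contain one extra character.

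## 1 Introduction

In Mastermind, a codemaker hides a string, and a codebreaker identifies it from feedback on a sequence of guesses. The number of guesses needed has been studied since the work of Knuth [Knu77] and Chvátal [Chv83].

Prabhu and Woodruff [PW24] introduced a version with $n$ secrets in $\{0,1\}^d$, in which a guess is answered by the secret nearest to it in Hamming distance. They gave a two-round algorithm that makes $2^{O(\sqrt{d\log d\log n})}$ queries, and they proved superpolynomial lower bounds for algorithms with few rounds. Black, Roy and Soriano [BRS26] reduced the number of queries to $(nd)^{O(\log d)}$ by using $O(\log d)$ rounds. Under Hamming distance, then, polynomially many known secrets cannot conceal a further secret for long. We show that under edit distance they can.

### 1.1 Multiple Secrets under Edit Distance

Let $\mathrm{ed}(q,h)$ be the least number of insertions, deletions and substitutions that turn $q$ into $h$. In each problem below, the hidden set $H$ is a nonempty set of at most $n$ binary strings, each of length at most $d$. In the first problem, queries and secrets come from the same space.

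> **Problem 1.** The codebreaker queries $q\in\{0,1\}^{\le d}$ and receives a string $h\in H$ minimizing $\mathrm{ed}(q,h)$.

Algorithms for a single secret are usually allowed queries longer than the secret [HLWZZ23]. A lower bound for Problem 1 might only reflect the limit on query length, so we also remove that limit.

> **Problem 2.** The codebreaker queries a binary string $q$ of any length and receives a string $h\in H$ minimizing $\mathrm{ed}(q,h)$.

In the last problem the response is weaker, but the queries may use a character that occurs in no secret.

> **Problem 3.** The codebreaker queries $q\in\{0,1,2\}^{\le d}$ and receives the number $\min_{h\in H}\mathrm{ed}(q,h)$.

### 1.2 Motivation

**Non-separable distances.** The paper [PW24] ends by proposing the multiple-secret problem for distances that are not sums over coordinates, and edit distance is its first example. The Hamming algorithms of [PW24, BRS26] start from uniformly random queries, which have the same expected distance to every point. It is natural to ask whether their guarantees survive without this symmetry.

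**The value of an extra character.** Prabhu and Woodruff also ask how much extra query characters help. For one secret and adaptive edit distance queries they help little: $d+2$ binary queries suffice, and $\Omega(d/\log d)$ queries of length $O(d)$ are needed in any case [HLWZZ23]. With many secrets, the gap becomes almost exponential.

### 1.3 Our Contributions

The two lower bounds apply to randomized algorithms with success probability $2/3$ and any number of rounds. They hold even if the oracle lists all nearest secrets.

* **Problem 1** requires $\exp(d/\mathrm{polylog}\,d)$ queries for $n=O(d^3\log^3d)$ (Theorem 4.1). Querying every string takes fewer than $2^{d+1}$ queries. In particular, the upper bound of [PW24] does not carry over to this metric space.
* **Problem 2** requires $\exp(m^{\Omega(1/\log\log m)})$ queries, where $m=\min(n,d)$ (Theorem 5.1). So no algorithm with binary queries, however long, achieves the quasipolynomial bound of [BRS26].
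* **Problem 3** can be solved deterministically with $O(nd)$ queries (Theorem 6.1). This is a short adaptation of the prefix search in [PW24].

The hard instances contain secrets of different lengths, and the proofs rely on this. Each instance consists of an explicit family of periodic strings and one sparse random string $x$.

For $x$ to be nearest to a query $q$, half of the ones of $x$ must be matched with ones of $q$. Since $x$ is random, this forces the ones of $q$ to be widely spread. Now, deleting a one of $q$ costs no more than replacing it by a zero. A string shorter than $q$ can therefore slide along $q$ at no extra cost as it passes these ones. We show that some periodic string gains more by sliding than $x$ could gain even if all its ones were matched.

In Problem 2 the query may be longer than $x$, so $x$ can slide too. The main work is to arrange the ones of $x$ over many scales so that sliding does not help it enough.

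### 1.4 Related Work

The closest works are [PW24, BRS26] and that of Black and So [BS26]. For fully adaptive algorithms in Hamming space, [BRS26] proves a lower bound of $\Omega(n\log n)$. Black and So treat compact subsets of normed spaces. They show that two points in the Euclidean ball need $\exp(\Omega(d))$ queries, and they ask about other metric spaces. The use of some secrets to block others comes from [PW24]. Instances made of a known set and one random point appear in [BS26].

Hu, Li, Woodruff, Zhang and Zhang [HLWZZ23] study the recovery of one binary string of unknown length at most $d$ from edit distances, with and without extra characters. In grammatical inference, a nearest-string query is called a correction query, and Becerra-Bonache et al. [BHJT08] use such queries to learn edit distance balls. We know of no earlier superpolynomial lower bound for Problem 1 or 2 with polynomially many secrets and unlimited adaptivity.

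Two standard ideas enter the proofs. One is to find a scale at which a string oscillates and to exploit it by shifting, as in work on common subsequences and deletion codes [BM14, GHL21]. The other is the density increment argument, which goes back to Roth [Rot53]. Recursively built random strings were used for a different edit distance lower bound in [AKO10].

## 2 Preliminaries

### 2.1 Notation

Intervals are sets of integers, and $\log$ has base two. The *density* of a set $A$ in an interval $I$ is $|A\cap I|/|I|$.

For a binary string $q$, let $\mathrm{supp}(q)$ be the set of positions of its ones, and let $\mathrm{wt}(q)=|\mathrm{supp}(q)|$. Let $q_{>y}$ be $q$ without its first $y$ letters. When we refer to positions past the end of a string, we treat them as zeros. We write $\mathrm{ed}(q,\mathcal C)=\min_{h\in\mathcal C}\mathrm{ed}(q,h)$.

An *alignment* of $q$ and $x$ writes the two strings in order in a sequence of columns. A column holds either one letter of each string or a single letter, in which case it is a *gap column*. Gap columns and columns with two different letters cost one each. The least total cost is $\mathrm{ed}(q,x)$.

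Fix an alignment and an interval $v$ of positions of $x$. The *segment* of $v$ is the run of columns from its first letter to its last. Let $y_v$ be the number of letters of $q$ before the segment, and let $D_v$ be the number of gap columns in the segment. A letter of $v$ has *offset* $\sigma$ if $\sigma$ letters of $v$ precede it.

### 2.2 Some Useful Facts

**Fact 2.1.** *The number of letters of $q$ in the columns before the letter of $v$ with offset $\sigma$ is within $D_v$ of $y_v+\sigma$.*

This holds because every column other than a gap column advances both strings.

**Fact 2.2.** *Suppose an alignment of binary strings $q$ and $x$ has $M$ columns with two ones and $Z$ gap columns holding a zero. Then its cost is $\mathrm{wt}(q)+\mathrm{wt}(x)-2M+Z$. Hence $\mathrm{ed}(q,x)\ge \mathrm{wt}(q)-\mathrm{wt}(x)$. Moreover, if $\mathrm{ed}(q,x)\le\mathrm{wt}(q)$, then an optimal alignment has $M\ge\mathrm{wt}(x)/2$ and $Z\le\mathrm{wt}(x)$.*

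*Proof.* A column costs one exactly when it contains exactly one 1 or is a gap column holding a zero. This gives the formula. The rest follows from $M\le\mathrm{wt}(x)$ and $Z\ge0$. ∎

**Fact 2.3 (Hoeffding's Inequality [Hoe63]).** *The average of $k$ independent $[0,1]$-valued random variables exceeds its mean by $\eta$ or more with probability at most $\exp(-2\eta^2k)$.*

Both lower bounds use the following reduction.

**Lemma 2.4.** *Let $\mathcal C\subseteq\{0,1\}^{\le d}$ be nonempty, and let $x$ be a random string in $\{0,1\}^{\le d}$. Suppose that every allowed query $q$ satisfies*
$$\Pr[\mathrm{ed}(q,x)\le\mathrm{ed}(q,\mathcal C)]\le p.$$
*Then an algorithm for Problem 1 or 2 that makes at most $\tau$ queries learns $H=\mathcal C\cup\{x\}$ with probability at most $(\tau+|\mathcal C|+1)p$. This holds even if the oracle lists all nearest secrets.*

*Proof.* Fix the algorithm's coins, and run it for at most $\tau$ queries on the hidden set $\mathcal C$. Except with probability $\tau p$, the string $x$ is strictly farther than $\mathcal C$ from each of these queries. The run on $H$ is then identical, so its output is a fixed set $\hat H$.

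This output can be correct only if $|\hat H|\le|\mathcal C|+1$ and $x\in\hat H$. Each value of $x$ has probability at most $p$, as we see by taking $q$ to be that value. ∎

In Sections 4 and 5, $d$ is sufficiently large, and we use the parameters
$$L=\lceil\log d\rceil,\qquad \varepsilon=\frac1{100L},\qquad B=\text{the power of two in }[L^4,2L^4).$$
They satisfy
$$\exp(-2\varepsilon^2B)\le d^{-4}\qquad\text{and}\qquad 1/B\le\varepsilon^2/1000.\tag{1}$$
We do not optimize constants.

## 3 The Blocking Strings

**Definition 3.1 (Combs).** A *comb* is a set
$$\{a+iP+jQ:\ 0\le i<k_1,\ 0\le j<k_2\},$$
where $a,k_2$ are positive integers and $P,Q,k_1$ are powers of two (possibly $1$). Let $\mathcal C_d$ be the set of all $h\in\{0,1\}^{\le d}$ such that $\mathrm{supp}(h)=S\cap[1,|h|]$ for some comb $S$.

Parameters larger than $2d$ give no new strings, so $|\mathcal C_d|=O(d^3\log^3d)$. The family contains $0^D$ and $1^D$ for every $D\le d$. For a binary string $q$, define
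$$\mathrm{gain}(q)=\max_{S,\,q'}\ \bigl(2\,|S\cap\mathrm{supp}(q')|-|S|\bigr),$$
where $S$ is a comb and $q'$ is obtained from $q$ by deleting some ones. Moving a comb to the right gives a comb, so $\mathrm{gain}(q)\ge\mathrm{gain}(q_{>y})$ for all $y\ge0$.

**Lemma 3.2.** *If $|q|\le d$ and $\mathrm{ed}(q,x)\le\mathrm{ed}(q,\mathcal C_d)$, then $\mathrm{ed}(q,x)\le\mathrm{wt}(q)$ and $\mathrm{gain}(q)\le\mathrm{wt}(x)$.*

*Proof.* The first claim holds because $0^{|q|}\in\mathcal C_d$.

For the second, let $S$ and $q'$ attain the gain. Let $h\in\mathcal C_d$ have length $|q'|$ and support $S\cap[1,|q'|]$. Deleting ones to reach $q'$, and then substituting to reach $h$, gives
$$\mathrm{ed}(q,h)\le\bigl(\mathrm{wt}(q)-\mathrm{wt}(q')\bigr)+\bigl(\mathrm{wt}(q')+|S|-2|S\cap\mathrm{supp}(q')|\bigr)=\mathrm{wt}(q)-\mathrm{gain}(q).$$
By Fact 2.2, $\mathrm{ed}(q,x)\ge\mathrm{wt}(q)-\mathrm{wt}(x)$, and the claim follows. ∎

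Our tool for bounding the gain from below says that, when a pattern is repeated with a long period, its copies can be positioned almost independently.

A *$\Delta$-shift* of a string $u$ is obtained by deleting a prefix and some further ones, at most $\Delta$ letters in all. For a set $S$ of positions, let $F_\Delta(S,u)$ be the maximum of $|S\cap\mathrm{supp}(u')|$ over all $\Delta$-shifts $u'$ of $u$.

**Lemma 3.3 (Steering Lemma).** *Let $\lambda,\Delta,k,Q$ be positive integers with $Q\ge\lambda$. Let $S\subseteq[1,\lambda]$, $\omega=\lambda+\Delta$ and $0<\kappa\le\Delta$. Given a binary string $u$, let $Y$ be the set of $y\in[0,kQ)$ such that $u$ has at least $\kappa$ ones in $(y,y+\omega]$.*

*Then there are $\theta\in[0,Q)$ and a string $u'$, obtained from $u$ by deleting at most $k\Delta$ ones, such that the set $S^*=\{\theta+\sigma+jQ:\sigma\in S,\ 0\le j<k\}$ satisfies*
$$|S^*\cap\mathrm{supp}(u')|\ \ge\ \frac1Q\sum_{y\in Y}F_\Delta(S,u_{>y})\ -\ k|S|\cdot\frac{5\omega\Delta}{\kappa Q}.$$

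*Proof.* For $0\le i<k$, let block $i$ be the interval $(iQ,(i+1)Q]$, and assign to it the values $y\in[iQ,(i+1)Q)$. Call such a $y$ *anchored* if $u$ has at least $\Delta$ ones in $(iQ,y]$ and at least $\Delta$ ones in $(y+\omega,(i+1)Q]$.

*Few elements of $Y$ are unanchored.* Consider the elements of $Y$ assigned to block $i$ that fail the first condition. Greedily choose $y_1<\dots<y_r$ among them, at least $\omega$ apart, so that the intervals $[y_j,y_j+\omega)$ cover them all. The windows $(y_j,y_j+\omega]$ with $j<r$ are disjoint and lie in $(iQ,y_r]$. Hence $(r-1)\kappa<\Delta$.

Make the same choice among the elements that fail the second condition. Now the windows with $1<j<r$ lie in $(y_1+\omega,(i+1)Q]$, so $(r-2)\kappa<\Delta$. Thus each block has at most $\omega(3+2\Delta/\kappa)\le5\omega\Delta/\kappa$ unanchored elements of $Y$.

Since $F_\Delta\le|S|$, it remains to find $\theta$ and $u'$ with
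$$|S^*\cap\mathrm{supp}(u')|\ge\frac1Q\sum_{y\text{ anchored}}F_\Delta(S,u_{>y}).\tag{2}$$

*Choosing $\theta$.* We will delete exactly $\Delta$ ones from every block that has at least $\Delta$ ones, and none from the other blocks. So the number $e_i$ of deletions before block $i$ is known in advance.

For anchored $y$ assigned to block $i$, let $\phi(y)=y-e_i\in[0,kQ)$. Since $y<(i+1)Q-\Delta$, we have
$$iQ-e_i\le\phi(y)<(i+1)Q-e_{i+1}.$$
Hence $\phi$ is injective. By averaging, there is a $\theta$ such that the anchored $y$ with $\phi(y)\equiv\theta\pmod Q$ carry at least a $1/Q$ fraction of the sum in (2). Call these $y$ *selected*. Each block has at most one selected $y$.

*Choosing the deletions.* Let $y$ be selected in block $i$, and take an optimal $\Delta$-shift of $u_{>y}$. Say it deletes a prefix of length $e$ and $e'$ further ones. We may assume that these ones lie in $(y+e,y+\omega]$, because later deletions do not affect the first $\lambda$ letters of the shift.

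From block $i$ we delete $e$ ones in $(iQ,y]$, the same $e'$ ones, and $\Delta-e-e'$ ones in $(y+\omega,(i+1)Q]$. In blocks with no selected $y$, we choose the prescribed number of deletions arbitrarily.

For each selected $y$, positions $\phi(y)+1,\dots,\phi(y)+\lambda$ of $u'$ now hold the first $\lambda$ letters of its optimal shift. The sets $\phi(y)+S$ are disjoint subsets of $S^*$, which proves (2). ∎

Taking $S=\{1\}$ and $\lambda=1$, we have $F_\Delta=1$ on $Y$ and $\omega\le2\Delta$. This gives the following special case.

**Corollary 3.4.** *Let $0<\kappa\le\Delta$. Suppose that $u$ has at least $\kappa$ ones in $(y,y+\Delta+1]$ for at least a $\rho$ fraction of the $y\in[0,kQ)$. Then, for some $\theta\in[0,Q)$ and after deleting at most $k\Delta$ ones, at least*
$$k\left(\rho-\frac{10\Delta^2}{\kappa Q}\right)$$
*of the positions $\theta+1+jQ$, $0\le j<k$, hold a one.*

## 4 A Nearly Exponential Lower Bound for Problem 1

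**Theorem 4.1.** *For some $n=O(d^3\log^3d)$, every randomized adaptive algorithm that solves Problem 1 with probability at least $2/3$ makes $\exp(\Omega(d/\log^{74}d))$ queries.*

**The hard distribution.** Let $\ell=B^{18}$ and $t=\lfloor d/\ell\rfloor$. We generate $H$ as follows.

1. Start with $x=0^d$, and cut its first $t\ell$ positions into $t$ *pieces* of length $\ell$.
2. Cut each piece into $B$ equal slots. Independently in each slot, set a uniformly random position to one.
3. Let $H=\mathcal C_d\cup\{x\}$.

The weight of $x$ is $W=tB\le d/B^{17}$. Fix a query $q$ with $|q|\le d$, and define
$$A_\Delta=\{y\in\mathbb Z:\ q\text{ has a one in }(y,y+\Delta+1]\}\subseteq[-\Delta,d).$$
Put $s=B^2$ and $A=A_{2s}$. We show that $x$ almost always loses to an all-zero string if $A$ is small, and always loses to a comb if $A$ is large.

**Lemma 4.2.** *If $|A\cap[0,d)|<(\frac12-4\varepsilon)d$, then $\Pr[\mathrm{ed}(q,x)\le\mathrm{wt}(q)]\le\exp(-\varepsilon^2t/2)$.*

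*Proof.* Consider a piece whose ones have offsets $\sigma_1,\dots,\sigma_B$. Call it *typical* if, for every $y\in[-s,d]$,
$$\frac1B\,\bigl|\{i:y+\sigma_i\in A\}\bigr|\le\frac{|A\cap[y,y+\ell)|}{\ell}+\varepsilon.$$
The first term on the right is the mean of the left side. By Fact 2.3, (1) and a union bound, a piece is atypical with probability at most $\varepsilon/2$. The pieces are independent. So, except with probability $\exp(-\varepsilon^2t/2)$, at most $\varepsilon t$ pieces are atypical. Assume this, and suppose for a contradiction that $\mathrm{ed}(q,x)\le\mathrm{wt}(q)$.

By Fact 2.2, an optimal alignment has $M\ge W/2$ and $Z\le W$. Thus at most $W+Z\le2W$ letters of $x$ are in gap columns. Since $|q|\le|x|$, the same bound holds for the letters of $q$. Summing over the pieces gives $\sum_vD_v\le4W$. In particular, at most $4t/B$ pieces have $D_v>s$.

Suppose that $D_v\le s$ and that the one at offset $\sigma$ of piece $v$ is matched with a one of $q$. Fact 2.1 then gives $y_v-s+\sigma\in A$. Writing $I_v=[y_v-s,\,y_v-s+\ell)$, we obtain
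$$\frac12\le\frac MW\le2\varepsilon+\frac4B+\frac1{t\ell}\sum_v|A\cap I_v|.$$

The piece after $v$ starts at least $\ell-D_v$ letters later in $q$. Cutting off each $I_v$ where the next interval begins therefore makes the intervals disjoint, and removes at most $4W$ points in total. Hence $\sum_v|A\cap I_v|\le|A|+4W$.

It follows that $|A|\ge(\frac12-3\varepsilon)t\ell$. Since $t\ell\ge d-\ell$ and $A$ has at most $2s$ negative elements, this contradicts the hypothesis. ∎

**Lemma 4.3.** *If $|A\cap[0,d)|\ge(\frac12-4\varepsilon)d$, then $\mathrm{gain}(q)\ge d/B^{16}$.*

*Proof.* Let $P=B^5$, and let $\Lambda$ be the power of two with $d/(2B^4)<\Lambda\le d/B^4$. Let $d'$ be the least multiple of $B^3\Lambda$ that is at least $d$, so that $d'\le(1+1/B)d$.

For a power of two $\lambda\le\Lambda$, a *$\lambda$-cell* is an interval $[i\lambda,(i+1)\lambda)\subseteq[0,d')$. Let $a_\lambda(y)$ be the density of $A$ in the $\lambda$-cell containing $y$. Expectations below are over a uniform $y\in[0,d')$. All the functions $a_\lambda$ have the same mean $\mu\ge\frac12-5\varepsilon$.

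*Case 1: $A_{3P}$ has density at least $0.6$ in some $\Lambda$-cell $[y_0,y_0+\Lambda)$.* Apply Corollary 3.4 to $q_{>y_0}$ with $\Delta=3P$, $\kappa=1$, $Q=B^{11}$ and $k=\Lambda/Q$. The fraction of comb positions holding a one is at least $0.6-90/B\ge0.55$. Hence $\mathrm{gain}(q)\ge k/10\ge d/B^{16}$.

*Case 2: there is no such cell.* We first find a scale at which $A$ oscillates. If a $P$-cell meets $A$, then the $P$ integers just before it belong to $A_{3P}$. So within each $\Lambda$-cell, at most $0.6\Lambda/P+1\le\frac23\Lambda/P$ of the $P$-cells meet $A$. Thus $a_P$ vanishes on at least a third of every $\Lambda$-cell, and
$$\mathbb E|a_P-a_\Lambda|=2\,\mathbb E\max(a_\Lambda-a_P,0)\ge\tfrac23\mu\ge0.3.$$
By the triangle inequality, some power of two $\lambda\in[P,\Lambda/2]$ satisfies
$$\mathbb E|a_\lambda-a_{2\lambda}|\ge0.3/L=30\varepsilon.$$

Let $\beta(y)$ be the largest density of $A$ in an interval $[y^*,y^*+\lambda)$ with $y\le y^*\le y+3\lambda$. For $y\in(2\lambda(i-1),2\lambda i]$, both halves of the cell $[2\lambda i,2\lambda(i+1))$ are candidates. The density of the denser half is the value of $a_{2\lambda}+|a_\lambda-a_{2\lambda}|$ on that cell. Summing over all $2\lambda$-cells except the first gives
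$$\mathbb E\,\beta\ge\mu+30\varepsilon-2\lambda/d'\ge\tfrac12+24\varepsilon.\tag{3}$$

Next we steer inside one such interval. Let $S=\{1+iP:0\le i<\lambda/P\}$. Given $y$, let $y^*$ attain $\beta(y)$. Apply Corollary 3.4 to $q_{>y^*}$ with $\Delta=2s$, $\kappa=1$, $Q=P$ and $k=\lambda/P$. The error term is $40/B\le\varepsilon$, at most $\lambda$ ones are deleted, and $\theta<\lambda$.

Starting from $q_{>y}$, delete the first $y^*-y$ letters, then these ones, and then the first $\theta$ remaining letters. The result is a $5\lambda$-shift, so
$$F_{5\lambda}(S,q_{>y})\ge|S|\,(\beta(y)-\varepsilon).\tag{4}$$

Finally we steer copies of $S$. Each one of $q$ accounts for at most $3s$ elements of $A$. So whenever $\beta(y)>\varepsilon$, the string $q$ has at least $\kappa=\varepsilon\lambda/(3s)$ ones in $(y,y+6\lambda]$.

Apply Lemma 3.3 to $q$ with this $\kappa$ and with $\Delta=5\lambda$, $Q=B^3\lambda$ and $k=d'/Q$. The set $Y$ contains every $y$ for which the right side of (4) is positive. By (1),
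$$\frac{5\omega\Delta}{\kappa Q}=\frac{450}{\varepsilon B}\le\varepsilon.$$
The set $S^*$ is a comb of size $k|S|=d'/B^8$. By (3) and (4), at least a $\frac12+22\varepsilon$ fraction of its positions hold ones after the deletions. Hence $\mathrm{gain}(q)\ge44\varepsilon d/B^8\ge d/B^{16}$. ∎

*Proof of Theorem 4.1.* We have $d/B^{16}>W$. So Lemmas 3.2, 4.2 and 4.3 show that every query satisfies
$$\Pr[\mathrm{ed}(q,x)\le\mathrm{ed}(q,\mathcal C_d)]\le\exp(-\varepsilon^2t/2).$$
Since $\varepsilon^2t=\Omega(d/\log^{74}d)$, Lemma 2.4 completes the proof. ∎

## 5 A Lower Bound for Problem 2

**Theorem 5.1.** *There is a constant $c>0$ such that the following holds whenever $m=\min(n,d)$ is sufficiently large. Every randomized adaptive algorithm that solves Problem 2 with probability at least $2/3$ makes at least $\exp(m^{c/\log\log m})$ queries.*

**Overview.** Lemma 4.2 used $|q|\le|x|$ to bound the number of gap columns. Without this bound, the ones of $x$ can move by as many positions as there are ones of $q$ between them. We therefore place them at the leaves of a random tree of intervals. The children of a node can move by a noticeable fraction of their own length only where $q$ is dense. We deduce that the intervals in which $q$ is dense must cover a constant fraction of the positions.

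The meaning of "dense" depends on the level. Near the root, lengths shrink by polylogarithmic factors, so dense means density $1/\mathrm{polylog}\,d$. A comb can exploit this many ones however they are arranged. Lower in the tree, lengths shrink much faster, which keeps the weight of $x$ small. Dense intervals there have far fewer ones, but they are short. If they cover a constant fraction of the positions, then the ones of $q$ are well spread, and again a comb wins.

### 5.1 The Hard Distribution

Let $N$ be the power of two with $d/4<N\le d/2$. Put
$$b=\log B,\qquad K=\left\lfloor\frac{L}{10^5b^2}\right\rfloor,\qquad t=B^K.$$
Then $t=d^{\Theta(1/\log\log d)}$ and $\log t\le L/(10^5b)$.

We build a tree whose nodes at level $j$ are intervals of length $\ell_j$. The root is $[1,N]$. Level $j$ has a branching number $B_j$ and a ratio $r_j=\ell_j/\ell_{j+1}$. To generate the children of a node, cut it into $B_j$ equal slots, and cut each slot into intervals of length $\ell_{j+1}$. Then choose one interval from each slot, uniformly and independently. The levels come in three stages.

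1. The first $\log t$ levels have $B_j=r_j=2$. They involve no randomness, and they split the root into $t$ intervals, which we call *pieces*.
2. The next $K$ levels have $B_j=B$ and $r_j=B^{340}$. They end with nodes of length $g=N/t^{341}$.
3. The remaining levels have $B_j=B$ and $r_j=t$. We stop at the level $J$ for which $t^4\le\ell_J<t^5$.

Let $x\in\{0,1\}^N$ have a one at the first position of every leaf and zeros elsewhere. Let $H=\mathcal C_d\cup\{x\}$.

We have $J\le L$. Each of the first two stages multiplies the number of nodes by $t$. The third has at most $L/\log t=O(b)$ levels, so it multiplies this number by $2^{O(b^2)}\le t$. Hence
$$W:=\mathrm{wt}(x)\le t^3\qquad\text{and}\qquad2W\le\varepsilon\ell_J.\tag{5}$$

### 5.2 Queries That Can Match the Random Secret

Fix a query $q$ with $|q|\le2N$. A *window of level $j$* is an interval $(y,y+2\ell_j]$ with $y\ge0$. For $j<J$, it is *heavy* if it contains at least $\varepsilon\ell_{j+1}$ ones of $q$. A window of level $J$ is heavy if it contains any one of $q$. Let $A$ be the union of the heavy windows of all levels. This set depends only on $q$.

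**Lemma 5.2.** *If $A$ has density less than $2/5$ in $(y,y+N]$ for every $y\ge0$, then $\Pr[\mathrm{ed}(q,x)\le\mathrm{wt}(q)]\le\exp(-\varepsilon^2t/2)$.*

*Proof.* Let $a_j(y)$ be the density of $A$ in $(y,y+\ell_j]$. Consider a node at level $j<J$ whose children start at offsets $\sigma_1,\dots,\sigma_{B_j}$. Call it *typical* if
$$\frac1{B_j}\sum_ia_{j+1}(y+\sigma_i)\le a_j(y)+\varepsilon\qquad\text{for all }y\in[0,d].\tag{6}$$
The left side has mean $a_j(y)$. Nodes in the first stage are therefore always typical. By Fact 2.3 and (1), any other node is atypical with probability at most $(d+1)d^{-4}$.

So the subtree rooted at a given piece contains an atypical node with probability at most $\varepsilon/2$. These events are independent for different pieces. Except with probability $\exp(-\varepsilon^2t/2)$, at most $\varepsilon t$ of them occur. In that case, at most an $\varepsilon$ fraction of the nodes at each level are atypical.

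Assume this, and suppose for a contradiction that $\mathrm{ed}(q,x)\le\mathrm{wt}(q)$. Fix an optimal alignment. By Fact 2.2, it has $M\ge W/2$ and $Z\le W$.

**Claim 5.3.** *If $v$ is a typical node at level $j<J$, then the average of $a_{j+1}(y_w)$ over the children $w$ of $v$ is at most $a_j(y_v)+3\varepsilon$.*

*Proof.* If the window $(y_v,y_v+2\ell_j]$ is heavy, then $a_j(y_v)=1$ and there is nothing to prove. So suppose it has fewer than $\varepsilon\ell_{j+1}$ ones.

We check that the letters of $q$ in the segment of $v$ all lie in this window. Otherwise, the segment contains the whole window. Since $v$ has only $\ell_j$ letters, at least $\ell_j$ letters of the window are then in gap columns. But fewer than $\varepsilon\ell_{j+1}$ of these are ones, and at most $Z\le\varepsilon\ell_{j+1}$ are zeros, which is impossible.

Each gap column in the segment holds a one of $q$, a one of $x$, or a zero. By (5),
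$$D_v\le\varepsilon\ell_{j+1}+W+Z\le2\varepsilon\ell_{j+1}.$$
By Fact 2.1, the child $w$ at offset $\sigma_i$ satisfies $|y_w-(y_v+\sigma_i)|\le2\varepsilon\ell_{j+1}$. Changing $y$ by one changes $a_{j+1}(y)$ by at most $1/\ell_{j+1}$. Hence $a_{j+1}(y_w)\le a_{j+1}(y_v+\sigma_i)+2\varepsilon$. The claim now follows from (6) with $y=y_v$. ∎

Let $\bar a_j$ be the average of $a_j(y_v)$ over the nodes $v$ at level $j$. All these nodes have the same number of children. So Claim 5.3 and the bound on atypical nodes give $\bar a_{j+1}\le\bar a_j+4\varepsilon$.

If the one of a leaf $v$ is matched with a one of $q$, then $q$ has a one at position $y_v+1$, and so $a_J(y_v)=1$. Thus $\bar a_J\ge M/W\ge\frac12$. We conclude that
$$a_0(y_{\mathrm{root}})\ge\tfrac12-4\varepsilon L>\tfrac25,$$
contradicting the hypothesis. This proves Lemma 5.2. ∎

### 5.3 Such Queries Lose to a Comb

Call an interval of positive integers *$\gamma$-rich* if $\mathrm{supp}(q)$ has density at least $\gamma$ in it. Given a finite family of intervals, a minimal subfamily with the same union covers each point at most twice. Hence
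$$\text{a union $U$ of $\gamma$-rich intervals contains at least $\gamma|U|/2$ ones of $q$.}\tag{7}$$

**Lemma 5.4.** *Let $0<\alpha,\gamma\le1$, and let $U$ be a union of $\gamma$-rich intervals, each of length at most $\ell$. Suppose that $U$ has density at least $\alpha$ in an interval $I$ of positive integers whose length is a power of two. Let $T$ be a power of two such that*
$$T\ge\frac{6400}{\alpha\gamma}\qquad\text{and}\qquad|I|\ge\frac{8\ell}{\alpha}\,T^{\,20\ln(1/\alpha)+1}.$$
*Then $\mathrm{gain}(q)\ge\alpha\gamma T/12800$.*

*Proof.* Cut $I$ into $T$ equal parts, and call a part *poor* if $U$ has density less than $\alpha/2$ in it. Let $\alpha'\ge\alpha$ be the density of $U$ in $I$. If more than a tenth of the parts are poor, then some part has density at least
$$\frac{0.95}{0.9}\,\alpha'\ge e^{1/20}\alpha'.$$
In that case, replace $I$ by this part and repeat. Densities are at most one, so there are at most $20\ln(1/\alpha)$ replacements.

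We end with an interval $(y_0,y_0+T\ell']$ cut into $T$ parts, at most a tenth of which are poor. Their common length $\ell'$ is a power of two, and $\ell'\ge8\ell/\alpha$.

Consider a part that is not poor. Those intervals forming $U$ that lie entirely inside it cover at least $\alpha\ell'/2-2\ell\ge\alpha\ell'/4$ points. By (7), the part contains at least $\kappa=\alpha\gamma\ell'/8$ ones.

Let $R$ be the power of two with $3200/(\alpha\gamma)\le R<6400/(\alpha\gamma)$. Apply Corollary 3.4 to $q_{>y_0}$ with this $\kappa$ and with $\Delta=2\ell'$, $Q=R\ell'$ and $k=T/R$. For $y\in[(i-1)\ell',i\ell')$, the window $(y,y+\Delta+1]$ contains $(i\ell',(i+1)\ell']$. So we may take $\rho=0.9-1/T\ge0.85$.

The error term is $320/(\alpha\gamma R)\le0.1$. At least $3k/4$ of the $k$ comb positions therefore hold ones, and $\mathrm{gain}(q)\ge k/2\ge\alpha\gamma T/12800$. ∎

**Lemma 5.5.** *If $A$ has density at least $2/5$ in an interval $I=(y,y+N]$ with $y\ge0$, then $\mathrm{gain}(q)>t^3$.*

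*Proof.* Let $A_{\mathrm{short}}$ be the union of the heavy windows of the levels with $\ell_j\le g$. Let $A_{\mathrm{long}}$ be the union of the other heavy windows. One of these two sets has density at least $1/5$ in $I$. In both cases we apply Lemma 5.4 with $T=t^{10}$. Note that $t$ exceeds any fixed power of $B$ when $d$ is large.

*Case 1: $A_{\mathrm{short}}$ has density at least $1/5$.* Its windows have length at most $2g$. They are $t^{-6}$-rich, because the density of ones is at least $\varepsilon/(2t)$ in a heavy window of the third stage and at least $1/(2t^5)$ in a heavy window of level $J$.

Take $U=A_{\mathrm{short}}$, $\ell=2g$, $\alpha=1/5$ and $\gamma=t^{-6}$. Since $20\ln5+1<34$, the condition on $|I|$ follows from $N=gt^{341}\ge80g\,t^{340}$. Hence $\mathrm{gain}(q)\ge t^4/64000>t^3$.

*Case 2: $A_{\mathrm{long}}$ has density at least $1/5$.* Its windows are $\varepsilon/(2B^{340})$-rich, so (7) gives $\mathrm{wt}(q)\ge\varepsilon N/(20B^{340})$. Thus $\mathrm{supp}(q)$ has density at least $\alpha=B^{-341}$ in $[1,2N]$.

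Apply Lemma 5.4 to this interval, with $U=\mathrm{supp}(q)$ and $\ell=\gamma=1$. We have $20\ln(1/\alpha)+1\le5000b$, and
$$\frac8\alpha\,T^{5000b}=8B^{341}\,t^{50000b}\le8B^{341}\,2^{L/2}\le2N.$$
Hence $\mathrm{gain}(q)\ge t^{10}/(12800B^{341})>t^3$. ∎

*Proof of Theorem 5.1.* Let $q$ be any binary string. Suppose first that $q$ has more than $N$ zeros or more than $N$ ones. Then $0^{N+1}$ or $1^{N+1}$ is a subsequence of $q$, so
$$\mathrm{ed}(q,\mathcal C_d)\le|q|-N-1<\mathrm{ed}(q,x).$$
Otherwise $|q|\le2N\le d$, and Lemmas 3.2, 5.2 and 5.5 apply. Together with (5), they show that in every case
$$\Pr[\mathrm{ed}(q,x)\le\mathrm{ed}(q,\mathcal C_d)]\le\exp(-\varepsilon^2t/2).$$
By Lemma 2.4, learning $H$ takes $\exp(d^{\Omega(1/\log\log d)})$ queries.

This instance has at most $d^4$ secrets. For general $n$ and $d$, use the construction with $\lfloor m^{1/4}\rfloor$ in place of $d$. It has at most $n$ secrets, each of length at most $d$, and it gives the stated bound. ∎

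## 6 An Algorithm for Problem 3

An extra character turns an edit distance query into a prefix test. Extra characters were used for a single secret in [HLWZZ23], and the search below is the level-by-level prefix search of [PW24].

**Theorem 6.1.** *A deterministic algorithm solves Problem 3 with at most $3(nd+1)$ queries.*

**Lemma 6.2.** *For $p,h\in\{0,1\}^{\le d}$, we have $\mathrm{ed}(p\,2^{d-|p|},h)\ge d-|p|$, with equality if and only if $p$ is a prefix of $h$.*

*Proof.* Every column containing a $2$ costs one, which gives the inequality. If equality holds, then all other columns of an optimal alignment hold two equal letters. The first $|p|$ columns then match $p$ with a prefix of $h$.

Conversely, suppose that $h=ph'$. Replacing $|h'|$ of the twos by the letters of $h'$ and deleting the rest costs $d-|p|$. ∎

*Proof of Theorem 6.1.* We explore the tree of prefixes of secrets, starting from the empty string. At a prefix $p$, the query $p$ tells us whether $p\in H$. If $|p|<d$, then by Lemma 6.2 two more queries tell us which of $p0$ and $p1$ are prefixes of secrets. The tree has at most $nd+1$ nodes. ∎

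## 7 Conclusions and Open Problems

For binary secrets of varying length, the guarantees known under Hamming distance do not extend to edit distance. Polynomially many secrets force $\exp(d/\mathrm{polylog}\,d)$ queries when the queries come from the same space. They force more than quasipolynomially many queries when any binary query is allowed. One reserved character brings the cost down to $O(nd)$.

The main remaining gap is in Problem 2. Theorem 5.1 does not rule out an algorithm that uses $\exp(\widetilde O(\sqrt d))$ long queries for polynomially many secrets. The $\log\log d$ loss comes from Case 2 of Lemma 5.5, where the density increment takes $O(\log\log d)$ steps. It would be interesting to remove this loss, and to determine whether a constant number of secrets can already be hard.

Our bounds say nothing about hidden sets whose strings all have the same length. The proofs also use the fact that a substitution costs the same as a deletion, so they do not cover the distance with insertions and deletions only.
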